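\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{propn}{Proposition}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Bounded bases and the convergence of the inexact projected gradient method in quasiconvex vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The inexact projected gradient method is known to converge for continuously differentiable $K$--quasiconvex maps into $\RR^m$, provided that the directions are scalarization compatible and some feasible point dominates all the iterates. We determine how far this theorem extends in the objective space. Let $K$ be a closed, convex and normal cone with nonempty interior in a Banach space, and let the error tolerance be positive. Then the theorem holds for all problems in finitely many variables ordered by $K$ if and only if $K$ has a bounded base. For every other such cone we construct a problem on a polytope in $\RR^7$ and an admissible sequence whose accumulation points fill a segment. In particular, the theorem fails for countably many objectives. We also find the best constant in the distance estimate behind the theorem.
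\end{abstract}

\noindent{\bf Keywords:} Projected gradient method; Vector optimization; $K$--quasiconvexity; Bounded base.

\medskip

\noindent{\bf Mathematical Subject Classification:} 90C26; 90C29; 90C48.

\section{Introduction}
A decision is often judged by infinitely many criteria, one for each scenario, instant or consumer. The objective then takes its values in a function space, and preference is described by a cone $K$ in that space. It is natural to ask which convergence theorems for finitely many criteria remain true.

The projected gradient method for vector optimization is due to Gra\~na Drummond and Iusem \cite{GI}. Fukuda and Gra\~na Drummond \cite{FG} studied it with relative errors and proved full convergence for $K$--convex maps. Bello Cruz, Bento, Bouza Allende and Costa \cite{BBBC} replaced $K$--convexity by $K$--quasiconvexity, extending the multiobjective result of \cite{BLM}; see \cite{BB} for variable orders. The objective space in these works is $\RR^m$. The proof in \cite{BBBC} uses this fact when it expands the scalarizing weights in a basis. On the other hand, proximal and forward-backward methods for convex problems have been developed for Banach objective spaces \cite{BIS,BG}. This suggests that the basis might be only a convenience.

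We show that it is not. Fix a positive error tolerance and a closed, convex, normal cone $K$ with nonempty interior in a Banach space. We prove that the theorem of \cite{BBBC}, under its own two assumptions, holds for all problems ordered by $K$ exactly when $K$ has a bounded base (Theorem \ref{main}). Sufficiency is a short modification of the known argument. The main contribution is the converse. For \emph{every} such cone without a bounded base, we build a counterexample with seven variables and a compact polyhedral feasible set. All its weighted sums are quasiconvex, and its relative errors tend to zero. Both the errors and the constraint are needed for this failure. We know of no earlier counterexample or characterization of this kind.

The same obstruction is visible in the finite-dimensional setting of \cite{BBBC}. We find the best constant in the estimate of the distance from the iterates to a dominating point. For $m$ objectives with the usual weights and any positive tolerance, it is proportional to $m$, already in two variables. For exact directions it does not depend on $m$.

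Three ideas in the counterexample come from elsewhere. Prescribing a trajectory and then fitting convex level sets to it is the approach of Bolte and Pauwels \cite{BP}. Removing many small caps from a ball, one at a time, is in the spirit of the construction of Bolte, Daniilidis, Ley and Mazet \cite{BDLM}. Lengthening a curve by small rapid oscillations goes back to Nash \cite{Nash}.

Section \ref{sec:def} fixes the notation, and Section \ref{sec:alg} recalls the method. Section \ref{sec:conv} proves convergence with the best constant. The counterexample occupies Section \ref{sec:div}, and Section \ref{sec:fin} lists what remains open.

\section{Basic definitions and preliminary material}\label{sec:def}
Throughout, $Y\ne\{0\}$ is a real Banach space and $K\subset Y$ is a closed convex cone with nonempty interior. We write $y\preceq y'$ if $y'-y\in K$. We assume that $K$ is \emph{normal}: there is a constant $c$ such that $0\preceq y\preceq y'$ implies $\|y\|\le c\|y'\|$. Every pointed closed convex cone in $\RR^m$ is normal.

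Fix a weak$^*$ compact convex set $\Omega\subset K^\star\setminus\{0\}$ that generates the positive polar cone $K^\star$. It plays the role of $\mathrm{conv}(G)$ in \cite{BBBC}. Put
$$\varphi(y):=\max_{\omega\in\Omega}\ip{\omega}{y},\qquad \psi(y):=\min_{\omega\in\Omega}\ip{\omega}{y}=-\varphi(-y).$$
Both functions are Lipschitz and monotone, $\varphi$ is sublinear, $K=\{\psi\ge0\}$ and $\inte K=\{\psi>0\}$. Fix $e\in\inte K$ with $\psi(e)=1$. For $y\in K$ we have $y\preceq\varphi(y)e$. By normality, $\varphi$ and the norm are therefore equivalent on $K$.

Given a nonempty closed convex set $C\subset\RR^n$ and a map $F:\RR^n\to Y$ with continuous Fr\'echet derivative $J_F$, we consider the problem
\begin{equation}\label{prob}
\min\nolimits_K F(x),\quad\mbox{s.t. }x\in C.
\end{equation}
A point $x\in C$ is \emph{stationary} if $J_F(x)(C-x)$ does not meet $-\inte K$. The map $F$ is \emph{$K$--quasiconvex} if all the sets $\{x:F(x)\preceq y\}$ are convex. This is certainly so when $\ip{\omega}{F}$ is quasiconvex for every $\omega\in\Omega$.

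\begin{dfn}
The cone $K$ has a \emph{bounded base} if some continuous linear functional $\ell$ satisfies $\ell(y)\ge\|y\|$ for all $y\in K$. We also put
$$\kappa:=\sup\Big\{\frac{\varphi(y_1)+\dots+\varphi(y_R)}{\varphi(y_1+\dots+y_R)}:\ R\ge1,\ y_i\in K\setminus\{0\}\Big\}.$$
\end{dfn}

For $K=\RR^m_+$ and $\Omega$ the unit simplex, $\kappa=m$. A version of this number is called information storability in \cite{MK}. The next fact is classical in substance; see \cite{Jam} for cones with a bounded base.

\begin{lem}\label{base}
Let $S$ be the convex hull of $\{y\in K:\varphi(y)=1\}$. Then $\inf_S\varphi=1/\kappa$, and $\kappa<\infty$ if and only if $K$ has a bounded base.
\end{lem}
\begin{proof}
The identity follows by homogeneity. Since $\varphi$ and the norm are equivalent on $K$, we have $\kappa<\infty$ if and only if $0$ is not in the closure of $S$. By separation, this means that some continuous linear functional is at least $1$ on $S$, that is, at least $\varphi$ on $K$.
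\end{proof}

We will smooth polygonal curves as follows.

\begin{lem}\label{poly}
Let $\hat A:[s,s']\to Y$ be affine with slope $y\in\inte K$, and let $p,p'\in K$. There are smooth curves $A$, arbitrarily close to $\hat A$ uniformly, with these properties: $A=\hat A$ at both ends; $A'=p$ near $s$ and $A'=p'$ near $s'$; and $A'$ takes its values in the convex hull of $p$, $p'$ and a vector $y^*\in\inte K$ arbitrarily close to $y$.
\end{lem}
\begin{proof}
Take smooth functions $m_1,m_2$ with values in $[0,1]$, equal to $1$ near $s$ and $s'$ respectively, and supported in short disjoint intervals. Put $A'=m_1p+m_2p'+(1-m_1-m_2)y^*$, with $y^*$ chosen so that $A'$ has mean $y$. As the supports shrink, $y^*\to y$ and $A\to\hat A$.
\end{proof}

\section{Inexact projected gradient algorithm}\label{sec:alg}
We recall the method of \cite{FG,BBBC}. Its parameters are $\beta>0$, $\delta\in(0,1)$, $\tau>1$ and $\sigma\in[0,1)$. For $x\in C$ let
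$$h_x(v):=\beta\varphi(J_F(x)v)+\tfrac12\|v\|^2,\qquad \theta(x):=\min_{v\in C-x}h_x(v)\le 0.$$
The minimizer is the \emph{exact} direction. A vector $v\in C-x$ is \emph{$\sigma$--approximate} if $h_x(v)\le(1-\sigma)\theta(x)$. It is \emph{s--compatible} (scalarization compatible) if $v=P_C(x-\beta J_F(x)^*\omega)-x$ for some $\omega\in\Omega$.

\medskip
\noindent{\bf Initialization:} Choose $x^0\in C$.

\smallskip
\noindent{\bf Iterative step:} Choose a $\sigma$--approximate direction $v^k$ at $x^k$, and stop if $h_{x^k}(v^k)=0$. Otherwise let $t_k$ be the largest $t\in\{1,\tau^{-1},\tau^{-2},\dots\}$ such that
\begin{equation}\label{armijo}
F(x^k+tv^k)\preceq F(x^k)+\delta tJ_F(x^k)v^k,
\end{equation}
and set $x^{k+1}=x^k+t_kv^k$.
\medskip

The method stops only at stationary points. When it does not stop, $J_F(x^k)v^k\in-\inte K$, so $t_k$ is well defined. Running it for $(F,\beta)$ is the same as running it for $(\beta F,1)$. We therefore take $\beta=1$ in all constructions.

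At the iterates of our examples, the derivative will have rank at most one. We write $y\otimes N$ for the map $v\mapsto\ip{N}{v}y$.

\begin{propn}\label{rank1}
Let $\beta=1$ and $J_F(x)=y\otimes N$ with $y\in\inte K$. The s--compatible directions are the vectors $P_C(x-\mu N)-x$ with $\psi(y)\le\mu\le\varphi(y)$, and $\mu=\psi(y)$ gives the exact direction. Moreover,
\begin{equation}\label{hrank}
h_x(v)\ge\psi(y)\ip{N}{v}+\tfrac12\|v\|^2,\quad\mbox{with equality if }\ip{N}{v}\le0.
\end{equation}
\end{propn}
\begin{proof}
We have $J_F(x)^*\omega=\ip{\omega}{y}N$, and $\ip{\omega}{y}$ ranges over $[\psi(y),\varphi(y)]$. This gives the first claim and \eqref{hrank}. The right-hand side of \eqref{hrank} is minimized over $C-x$ by $v=P_C(x-\psi(y)N)-x$. The minimum is nonpositive, so $\ip{N}{v}\le0$ and $v$ also minimizes $h_x$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
The two hypotheses of \cite{BBBC} are the following.

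\smallskip
\noindent{\bf Assumption 1.} The set $T:=\{x\in C:F(x)\preceq F(x^k)\mbox{ for all }k\}$ is nonempty.

\noindent{\bf Assumption 2.} Every $v^k$ is s--compatible.
\smallskip

A sequence generated by the method is called \emph{admissible} if it satisfies both. In the next two results, $F$ is $K$--quasiconvex and $(x^k)$ is admissible.

\begin{lem}\label{fejer}
Let $\hat x\in T$ and $\Delta_k:=F(x^k)-F(x^{k+1})$. Then
$$\|x^{k+1}-\hat x\|^2\le\|x^k-\hat x\|^2+\frac{2\beta}{\delta}\varphi(\Delta_k).$$
If $v^k$ is exact or $C=\RR^n$, then $\varphi$ may be replaced by $\psi$.
\end{lem}
\begin{proof}
Write $x=x^k$, $v=v^k$ and $J=J_F(x)$. The level set of $F$ at $F(x)$ is convex and $K$ is closed, so $J(\hat x-x)\preceq0$. By Assumption 2, $v$ minimizes a function $H(v')=\beta\ip{\omega}{Jv'}+\frac12\|v'\|^2$ over $C-x$. Strong convexity gives
$$H(v)+\tfrac12\|x+v-\hat x\|^2\le H(\hat x-x)\le\tfrac12\|x-\hat x\|^2.$$
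Since $0<t_k\le1$, convexity of the squared norm yields
$$\|x^{k+1}-\hat x\|^2\le\|x-\hat x\|^2-2t_kH(v).$$
Now $-H(v)\le\beta\varphi(-Jv)$, and $-\delta t_kJv\preceq\Delta_k$ by \eqref{armijo}. This proves the first claim.

If $v$ is exact, the same argument applies with $H=h_x$, and $-H(v)\le\beta\psi(-Jv)$. If $C=\RR^n$, then $-H(v)=\frac12\|v\|^2\le\beta\psi(-Jv)$, because $h_x(v)\le0$.
\end{proof}

\begin{thm}\label{positive}
Assume that $\kappa<\infty$. Then, for all $k$ and all $\hat x\in T$,
\begin{equation}\label{dist}
\|x^k-\hat x\|^2\le\|x^0-\hat x\|^2+\frac{2\beta\kappa}{\delta}\,\varphi\big(F(x^0)-F(\hat x)\big).
\end{equation}
If $(x^k)$ is infinite, it converges to a stationary point. If all the directions are exact, or if $C=\RR^n$, both conclusions hold even when $\kappa=\infty$, with $\kappa$ replaced by $1$ in \eqref{dist}.
\end{thm}
\begin{proof}
The $\Delta_k$ belong to $K$, and $F(x^0)-F(\hat x)$ is an upper bound for their partial sums. Hence
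$$\sum_k\varphi(\Delta_k)\le\kappa\,\varphi\big(F(x^0)-F(\hat x)\big),\qquad \sum_k\psi(\Delta_k)\le\varphi\big(F(x^0)-F(\hat x)\big).$$
By Lemma \ref{fejer}, we obtain \eqref{dist}, and $\|x^k-\hat x\|$ converges for each $\hat x\in T$. An accumulation point $x^*$ exists, and it lies in $T$ because $F(x^k)$ is decreasing. Thus $x^k\to x^*$.

Suppose that $x^*$ is not stationary. A short step from $x^k$ towards a point $p\in C$ with $\varphi(J_F(x^*)(p-x^*))<0$ shows that $\limsup\theta(x^k)<0$. So $\varphi(J_F(x^k)v^k)\le-c<0$ for large $k$. The $v^k$ are bounded, since $h_{x^k}(v^k)\le0$. By continuity of $J_F$, uniformly in $k$,
$$\varphi\big(F(x^k+tv^k)-F(x^k)-\delta tJ_F(x^k)v^k\big)\le-(1-\delta)ct+o(t).$$
Hence $t_k$ is bounded away from zero, and so is $\psi(\Delta_k)\ge\delta ct_k$. This contradicts its summability.
\end{proof}

The constant in \eqref{dist} is the best possible.

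\begin{thm}\label{sharp}
Let $\sigma>0$ and $\kappa'<\kappa$. There are a smooth $K$--quasiconvex map on $\RR^2$, a half-plane $C$, a finite admissible sequence and a point $\hat x\in T$ for which \eqref{dist} fails with $\kappa'$ in place of $\kappa$.
\end{thm}
\begin{proof}
Choose $y_0,\dots,y_{R-1}\in K$ with $\sum\varphi(y_i)>\kappa'\varphi(\sum y_i)$. After a perturbation, they lie in $\inte K$ and $\varphi(y_0)>\dots>\varphi(y_{R-1})$. Use coordinates $(z,\lambda)$ and let $C=\{z\ge0\}$. Fix a small power $t$ of $1/\tau$, and then a small $z_0>0$. Put
$$\zeta=(1-t)^{R+1}z_0,\qquad q(z,\lambda)=z-\zeta\lambda,\qquad x^0=(z_0,1).$$
Given $x^i=(z_i,\lambda_i)$, let $v^i=(-z_i,\zeta\varphi(y_i))$ and $x^{i+1}=x^i+tv^i$. The numbers $q_i=q(x^i)$ satisfy $q_i-q_{i+1}=tz_i+O(z_0^2)$ and $q_0>\dots>q_R>0$.

Consider the polygonal curve that vanishes on $(-\infty,q_R]$ and has slope $\delta y_i$ on $[q_{i+1},q_i]$. Lemma \ref{poly} gives a smooth $K$--nondecreasing curve $\Gamma$ on $\RR$ that is close to it on $(-\infty,q_0]$, agrees with it on $(-\infty,q_R]$ and at the $q_i$, and has $\Gamma'(q_i)=y_i$ for $i<R$. Then $F=\Gamma\circ q$ is $K$--quasiconvex.

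By Proposition \ref{rank1}, $v^i$ is s--compatible, with $\mu=\varphi(y_i)$. Both $h_{x^i}(v^i)$ and $\theta(x^i)$ equal $-\psi(y_i)z_i+O(z_0^2)$, so $v^i$ is $\sigma$--approximate. Condition \eqref{armijo} holds with equality at $t$. To exclude larger steps, take $\omega\in\Omega$ with $\ip{\omega}{y_i}=\varphi(y_i)$. All the later slopes of the polygon have $\omega$--value less than $\delta\varphi(y_i)$. So each of the finitely many larger trial steps is rejected if $\Gamma$ is close enough to the polygon. The method stops at $x^R$, where $J_F=0$.

Finally, $\hat x=0$ belongs to $T$, $F(\hat x)=0$, and
\begin{align*}
\|x^R\|^2-\|x^0\|^2&=2t(1-t)^{R+1}z_0\sum\varphi(y_i)+O(z_0^2),\\
\varphi(F(x^0))&\le\delta tz_0\,\varphi\Big(\sum y_i\Big)+O(z_0^2).
\end{align*}
The result follows when $t$, and then $z_0$, are small enough.
\end{proof}

\section{A sequence that does not converge}\label{sec:div}
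In this section $\kappa=\infty$ and $\sigma>0$. We write the points of $\RR^7$ as $x=(w,z,u,\lambda)$ with $w\in\RR^4$, and we take
\begin{equation}\label{polytope}
C:=\{x:\ \|w\|_1\le z\le1,\ |u|\le1,\ |\lambda|\le1\}.
\end{equation}
The sequence is made of rounds. A round begins with many short steps towards the face $\{w=0,\,z=0\}$. As in Theorem \ref{sharp}, they cause a drift in $\lambda$. Since $J_F$ is bounded, this drift is at most proportional to the loss of height $z$. To make it diverge, each round ends with an exact step that recovers almost all the lost height. That step crosses a small sphere in the variable $w$ and advances slightly in $u$. These two movements leave room for nested convex level sets.

\subsection{Three auxiliary results}
The first lemma is the only place where $\kappa=\infty$ is used. Put $B=\varphi(e)\ge1$.

\begin{lem}\label{cycle}
Let $0<\eta\le1/(8B)$. There are $\nu>0$, an integer $L$, and $L$--periodic sequences $y_i\in\inte K$ and $\omega_i\in\Omega$ such that, with $\bar y$ the mean of the $y_i$,
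\begin{equation}\label{ys}
\ip{\omega_i}{y_i}=\varphi(y_i)=1,\qquad \eta/2\le\psi(y_i)\le4B\eta,\qquad \eta/2\le\psi(\bar y)\le\varphi(\bar y)\le4B\eta .
\end{equation}
Moreover, for each positive multiple $R$ of $L$ there is a smooth curve $A:\RR\to Y$ with the following properties.
\begin{itemize}
\item[(a)] $W(\xi):=A(\xi)-\xi\bar y$ vanishes at $0$ and outside $(-1,R)$. For integers $0\le i<R$, we have $A(i+1)-A(i)=y_i$ and $A'(i)=y_i/\delta$.
\item[(b)] $\varphi(A')\le2/\delta$. Uniformly in $R$, the functions $W,W',W''$ are bounded and $\psi(A')$ has a positive lower bound.
\item[(c)] $\ip{\omega_i}{A(i+\xi)-A(i)}\le(1-\nu)\xi$ for all integers $0\le i<R$ and all real $\xi\ge\tau$.
\end{itemize}
\end{lem}
\begin{proof}
By Lemma \ref{base}, using rational weights and repetitions, there are $y'_1,\dots,y'_{L'}\in K$ with $\varphi(y_i')=1$ whose mean has $\varphi$--value at most $\eta$. Let $y_i=(y_i'+\eta e)/\varphi(y_i'+\eta e)$. The denominators lie in $[1,2]$. Hence $\psi(y_i)\ge\eta/2$, and the mean of the $y_i$ has $\varphi$--value at most $2B\eta$. Choose $\omega_i\in\Omega$ with $\ip{\omega_i}{y_i}=1$.

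Draw an arc from $i$ to $j$ when $\ip{\omega_i}{y_j}\le4B\eta$. There are no loops, and by Markov's inequality each vertex has at least $L'/2$ successors. All the successors of the last vertex of a longest simple path lie on that path. So there is a simple cycle of length $L\ge L'/2$. Keep only its vertices, in cyclic order. Then \eqref{ys} holds, and $\ip{\omega_i}{y_{i+1}}\le4B\eta\le1/2$.

Let $\hat A$ be the polygonal curve with $\hat A(0)=0$, slope $y_i$ on $[i,i+1]$ for $0\le i<R$, and slope $\bar y$ elsewhere. Apply Lemma \ref{poly} on the unit intervals of $[-1,R]$, with derivative $y_i/\delta$ at $0\le i<R$ and $\bar y$ at $-1$ and $R$. Only finitely many types of interval occur as $R$ varies, and we smooth each type in one fixed way. This gives (a) and (b).

Put $\tau_0=\min\{\tau-1,1\}$. The slope of $\ip{\omega_i}{\hat A}$ is at most $1$ everywhere and at most $1/2$ on $[i+1,i+2]$. So, if $A$ is close enough to $\hat A$, the left-hand side of (c) is at most $\xi-\tau_0/4$. It is also at most $\xi/2+C_0$ with $C_0$ independent of $R$, because $W$ is bounded and $\varphi(\bar y)\le1/2$. These two bounds imply (c).
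\end{proof}

\begin{lem}\label{net}
For every even $M\ge2$ there is an $M^3$--periodic sequence of unit vectors $a_j\in\RR^4$ such that $\ip{a_j}{a_{j+1}}<0$ and
$$\ip{a_j-a_{j+1}}{a_j-a_l}\ge\frac1{48M^2}\qquad\mbox{whenever }l\not\equiv j\pmod{M^3}.$$
\end{lem}
\begin{proof}
Let $\xi_j$ run through a Hamiltonian cycle of the grid $\frac1{4M}\{1,\dots,M\}^3$, which exists because $M$ is even. Put $q_j=(\xi_j,\sqrt{1-\|\xi_j\|^2})$ and $a_j=(-1)^jq_j$. Distinct points $q_j$ are at squared distance at least $1/(16M^2)$. Consecutive ones are at squared distance at most $4/3$ of this number.

All the $q_j$ have positive entries. Thus $\ip{a_j}{a_{j+1}}<0$, and for odd $l-j$ the product in the statement is $\ip{q_j+q_{j+1}}{q_j+q_l}\ge1$. For even $l-j$, the point $q_l$ differs from $q_j$ and $q_{j+1}$, and the product is
$$\tfrac12\big(\|q_j-q_l\|^2+\|q_{j+1}-q_l\|^2-\|q_j-q_{j+1}\|^2\big)\ge\frac1{48M^2}.\qedhere$$
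\end{proof}

A \emph{profile} is a $C^1$ bijection $\pi$ of $\RR$ with $0<\pi'\le1$. The next lemma provides a smooth substitute for $\sup_i\min\{f_i,\bar s_i\}$.

\begin{lem}\label{max}
Let $f_i=\pi_i\circ c_i$, $i\ge0$, where the $\pi_i$ are profiles and the $c_i$ are convex $C^1$ functions on $\RR^n$ with $\|\nabla c_i\|\le5$. Let the caps $\bar s_i>0$ and the widths $\eta_i>0$ tend to zero. There is a continuous function $f\ge0$, of class $C^1$ on $\{f>0\}$ with $\|\nabla f\|\le5$, such that:
\begin{itemize}
\item[(a)] $f(x')<f(x)$ implies $\ip{\nabla f(x)}{x'-x}<0$;
\item[(b)] $f\ge\min\{f_i,\bar s_i\}$ for every $i$;
\item[(c)] $f(x)=f_i(x)$ if $0<f_i(x)\le\bar s_i$ and $\min\{f_l(x),\bar s_l\}+\eta_l\le f_i(x)$ for all $l\ne i$.
\end{itemize}
\end{lem}
\begin{proof}
Let $m_i$ be smooth and nonincreasing, equal to $1$ up to $\bar s_i$ and to $0$ from $\bar s_i+\eta_i$ on. For $s>0$ put
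$$\Phi(x,s)=\sum_im_i(s)\Big(1+\frac{c_i(x)-\pi_i^{-1}(s)}{\eta_i}\Big)_+^2 .$$
The sum is locally finite and vanishes for large $s$. The function $\Phi$ is $C^1$ and convex in $x$. Since $(\pi_i^{-1})'\ge1$, we have $\|\nabla_x\Phi\|\le-5\,\partial_s\Phi$, and $\partial_s\Phi<0$ wherever $\Phi>0$.

Define $f(x)=\inf\{s>0:\Phi(x,s)\le1\}$. For $s>0$, the numbers $f(x)-s$ and $\Phi(x,s)-1$ have the same sign. So $f$ is continuous. By the implicit function theorem, it is $C^1$ on $\{f>0\}$, with $\nabla f=-\nabla_x\Phi/\partial_s\Phi$.

For (a), take $s=f(x)$ and use $\Phi(x',s)<1=\Phi(x,s)$ with the convexity of $\Phi(\cdot,s)$. For (b), the $i$th term is at least $1$ when $0<s\le\min\{f_i(x),\bar s_i\}$. For (c), at $s=f_i(x)$ the $i$th term equals $1$ and all the others vanish.
\end{proof}

\subsection{The sequence}
For each integer $r\ge r_0$, called a \emph{stage}, take the data of Lemma \ref{cycle} with $\eta=6^{-r}$ and the vectors of Lemma \ref{net} with $M=2^r$. Put
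\begin{gather*}
g=r^{-1/4},\qquad Z=Z_r=g^26^{-r},\qquad d=\gamma Z,\\
\Delta=6^{-r}d,\qquad \rho=5^rd,\qquad \alpha=\frac{\Delta}{5\gamma}.
\end{gather*}
Here $\gamma$ is a power of $1/\tau$ so small that $\gamma\le1000^{-r}$, $3\gamma<\nu$, and $\rho$ is at most one tenth of its value at the preceding stage. Then $\gamma$, $d$ and $\Delta$ decrease with $r$. The symbols $O$, $o$ and $\asymp$ refer to $r\to\infty$, with constants depending only on $K,\Omega,e,\delta,\tau$. We take $r_0$ large enough for all the estimates below; it may also depend on $\sigma$.

Round $j\ge0$ starts at a point $X_j=(w_j,z_j,u_j,\lambda_j)$. It belongs to the stage $r$ for which $Z_{r+1}<z_j\le Z_r$. Parameters without a round index are those of round $j$. Starting from $z_0=Z_{r_0}$ and $u_0=\lambda_0=0$, set
$$w_j=\rho a_j,\qquad z_{j+1}=z_j-\Delta,\qquad u_{j+1}=u_j+2\sqrt{\rho\Delta}=u_j+2\cdot30^{r/2}\Delta .$$
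The sum of $\Delta$ over a stage is $\asymp Z$. Hence $(w_j,z_j)\to0$. Since $\sqrt{30}<6$, the $u_j$ increase to a limit $u_\infty<1$.

Let $\zeta=\pm gZ$. The sign is initially positive, becomes negative when $\lambda_j>1/2$, and becomes positive again when $\lambda_j<-1/2$. Define
\begin{gather*}
N_j=\Big(\frac{w_j-w_{j+1}}{\rho},\,4,\,0,\,-\zeta\Big),\qquad P_j=(0,0,u_j,\lambda_j+g\zeta),\\
X_j(p)=P_j+p(X_j-P_j),\\
D=\ip{N_j}{X_j-P_j}=(4+o(1))z_j,\qquad b=\frac{2\delta gD}{\alpha}\asymp g6^r .
\end{gather*}
Let $t$ be a power of $1/\tau$ with $Lt\le\gamma^2$. It depends on $j$ and will be specified in Lemma \ref{objective}. Let $R$ be the largest multiple of $L$ with $\hat p:=(1-t)^R\ge1-\gamma$. Then $\hat p\le1-\gamma+\gamma^2$. Put
\begin{gather*}
\hat X_j=X_j(\hat p),\qquad \hat\mu=\frac{2\delta g\psi(\bar y)}{\hat p}\asymp g6^{-r},\\
\hat v=(-\hat pw_j,-\hat pz_j,0,\hat\mu\zeta),\qquad \tilde X_j=\hat X_j+\gamma\hat v,
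\end{gather*}
and let $\lambda_{j+1}$ be the last coordinate of $\tilde X_j$. The iterates of round $j$ are, in this order,
\begin{equation}\label{iterates}
X_j((1-t)^i)\quad(0\le i<R),\qquad \hat X_j,\qquad \tilde X_j .
\end{equation}
We have $\lambda_{j+1}-\lambda_j=\pm(1+o(1))g^2d$, with the sign of $\zeta$. Therefore the points \eqref{iterates} and the segment $I_j:=\{X_j(p):1-\gamma\le p\le1\}$ lie in
$$Q_j:=\{(pw_j,pz_j,u_j,\lambda):\ 1-3\gamma\le p\le1,\ |\lambda-\lambda_j|\le2g^2d\}\subset C.$$
The total variation of $\lambda_j$ over stage $r$ is $\asymp g^26^rZ=1/r$. These numbers have an infinite sum, while the increments tend to zero. So the set of accumulation points of the iterates is the segment
\begin{equation}\label{segment}
\{(0,0,u_\infty,\lambda):\ |\lambda|\le1/2\}.
\end{equation}
It remains to find an objective for which the method generates this sequence.

\subsection{The objective function}
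We attach two functions to round $j$. Let $\ell_j$ be the line through $X_j$ and $P_j$, and put
\begin{align*}
c_j(x)&=\ip{N_j}{x-X_j}+\Delta\Big(\sqrt{1+\mathrm{dist}(x,\ell_j)^2}-1\Big),& f_j&=z_j+\pi_j\circ c_j,\\
\tilde c_j(x)&=\rho^{-1}\ip{\tilde X_j-X_{j+1}}{x-\tilde X_j},& \tilde f_j&=\tilde s_j+\tilde\pi_j\circ\tilde c_j.
\end{align*}
The functions $c_j$ and $\tilde c_j$ are convex, with $\|\nabla c_j\|\le5$ and $\|\nabla\tilde c_j\|\le3$. The profiles $\pi_j$ and $\tilde\pi_j$ are chosen so that
$$\pi_j(c)=\alpha\log(1+c/D)\ \mbox{ for }|c|\le3\gamma D,\qquad \tilde\pi_j(0)=0,\qquad \tilde\pi_j'(0)=\frac{\rho}{b\psi(\bar y)}.$$
The prescribed slopes are $o(1)$. We give both profiles slope $1$ outside an interval of length $O(d)$, so that both are at most $c+O(d)$ for $c\le0$. For $|p-1|\le3\gamma$,
\begin{equation}\label{online}
f_j(X_j(p))=z_j+\alpha\log p,\qquad \nabla f_j(X_j(p))=\frac{\alpha}{Dp}N_j.
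\end{equation}
The level $\tilde s_j$ is defined by
\begin{equation}\label{level}
\tilde s_j:=f_j(\hat X_j)+\delta\gamma\ip{\nabla f_j(\hat X_j)}{\hat v}=z_j-(1+\delta+o(1))\Delta/5.
\end{equation}
Since $c_j(\tilde X_j)=-(2+o(1))\gamma D$, we also have
\begin{equation}\label{inactive}
f_j(\tilde X_j)=z_j-(2+o(1))\Delta/5.
\end{equation}

The geometry of the construction is contained in the next lemma.

\begin{lem}\label{sep}
If $l>j$ and $x\in Q_l$, then $\max\{f_j(x),\tilde f_j(x)\}\le z_{l+1}-\Delta$.
\end{lem}
\begin{proof}
Put $H=z_j-z_l\ge\Delta$ and $E=\ip{w_j-w_{j+1}}{w_j-w_l}/\rho$. We claim that
\begin{equation}\label{margin}
E\ge0\qquad\mbox{and}\qquad d=o(E+H).
\end{equation}
If $l$ belongs to a later stage, then $\|w_l\|\le\rho/10$ and $\ip{w_j-w_{j+1}}{w_j}\ge0.9\rho^2$, so $E\ge0.7\rho$. If $l$ belongs to the same stage and $l\not\equiv j\pmod{8^r}$, Lemma \ref{net} gives $E\ge(5/4)^rd/48$. In the remaining case, $E=0$ and $H\ge8^r\Delta=(4/3)^rd$. This proves \eqref{margin}.

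Write $x=(w,z,u,\lambda)$. Then $w=w_l+O(\gamma\rho)$ and $z=z_l+O(d)$, and $\gamma\rho\le d$. Moreover, $\zeta(\lambda-\lambda_j)=o(H)$. Indeed, if $l$ belongs to stage $r$ or $r+1$, then $\lambda-\lambda_j=O(6^rH)$, while $|\zeta|=g^36^{-r}$. Otherwise $H\asymp Z$ and $|\lambda-\lambda_j|\le2$. The last term of $c_j$ is $O(\Delta)$ on $C$. Hence
\begin{equation}\label{cut}
c_j(x)\le-E-4H+O(d)+o(H).
\end{equation}

The same bound holds for $\tilde c_j(x)$, as we see coordinate by coordinate. The variable $w$ contributes $-E+O(\gamma\rho)$. The variable $z$ contributes $O(d/\rho)(d+H)=o(d+H)$. The variable $\lambda$ contributes nothing. Finally, $u_l-u_j\ge2\cdot30^{r/2}H$, so the variable $u$ contributes at most $-4\cdot30^r\Delta H/\rho=-4H$.

By \eqref{margin}, \eqref{cut} and the choice of the profiles, both $f_j(x)$ and $\tilde f_j(x)$ are at most $z_j-3H=z_l-2H\le z_{l+1}-\Delta$.
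\end{proof}

Let $f$ be given by Lemma \ref{max} for the functions $f_0,\tilde f_0,f_1,\tilde f_1,\dots$. We give $f_j$ and $\tilde f_j$ the width $\eta_j=\delta(1-\delta)\Delta/100$, and the caps $z_j+\Delta/8$ and $\tilde s_j+\eta_j$, respectively. Let $U_j$ be the open set defined by
\begin{gather*}
z_j-(1+\delta/2)\Delta/5<f_j<z_j+\Delta/8,\\
\max\{f_i,\tilde f_i\}+\eta_i<z_{j+1}\quad\mbox{for all }i<j.
\end{gather*}
By \eqref{online} and Lemma \ref{sep}, $I_j\subset U_j$. Lemma \ref{max}(c) gives
\begin{equation}\label{local}
f=f_j\ \mbox{ on }U_j,\qquad f=\tilde f_j\ \mbox{ near }\tilde X_j.
\end{equation}
Indeed, earlier rounds satisfy its hypothesis by the definition of $U_j$ and by Lemma \ref{sep}. For later rounds, cap plus width is at most $z_{j+1}+\Delta/4$. The other function of round $j$ is handled by \eqref{level} and \eqref{inactive}. In particular, the sets $U_j$ lie in disjoint bands of levels of $f$, and they stay away from each $\tilde X_l$.

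Let $\Gamma:[0,\infty)\to Y$ be the $C^1$ curve with $\Gamma(0)=0$ and
$$\Gamma'=b\bar y\quad\mbox{on }[z_j-3\Delta/4,\ z_j+\Delta/8],$$
where $\Gamma'$ is affine between these intervals and constant above the first. Then $\Gamma'(s)\in\inte K$ for $s>0$. Since $\|b\bar y\|=O(g)$, we have $\Gamma'(0)=0$.

Choose a smooth $\chi_j:\RR^7\to[0,1]$ with compact support in $U_j$ and equal to $1$ near $I_j$. Let $A$ and $W$ be the curves of Lemma \ref{cycle} for the number $R$ of round $j$, and put $\varepsilon=-\alpha\log(1-t)$. Define
\begin{equation}\label{defF}
F=\Gamma\circ f-b\varepsilon\chi_j\,W\Big(\frac{z_j-f}{\varepsilon}\Big)\ \mbox{ on }U_j,\qquad F=\Gamma\circ f\ \mbox{ outside }\bigcup_jU_j.
\end{equation}
The correction vanishes unless $f$ lies in the \emph{window} $(z_j-R\varepsilon,z_j+\varepsilon)$. For a fixed value of $\chi_j$, the first expression in \eqref{defF} is a $K$--nondecreasing function of $f\in[0,\infty)$, because its derivative in the window is $b((1-\chi_j)\bar y+\chi_jA')$. Consequently,
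\begin{equation}\label{mono}
F(x)\succeq\Gamma(s)\quad\mbox{whenever }f(x)\ge s\ge0\mbox{ and $s$ lies in no window.}
\end{equation}

\begin{lem}\label{objective}
The numbers $t$ can be chosen, round by round, so that $F$ is of class $C^1$ and $\ip{\omega}{F}$ is quasiconvex for every $\omega\in\Omega$.
\end{lem}
\begin{proof}
The objects $f_j$, $U_j$, $\chi_j$ and $b$ are determined by the earlier rounds. They do not depend on the number $t$ of round $j$, and neither do the bounds in Lemma \ref{cycle}(b). We write $O_j(\varepsilon)$ for a quantity bounded by $\varepsilon$ times a constant that depends only on these data.

On $U_j$ we have $f_j=z_j+\alpha\log(1+c_j/D)$. The Hessian of $c_j$ is positive in every direction not parallel to $\ell_j$, and the derivative of $c_j$ along $\ell_j$ never vanishes. So, along any line, $f_j'=0$ implies $f_j''>0$. By compactness there is $c>0$ such that, on the support of $\chi_j$ and along lines traversed at unit speed,
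\begin{equation}\label{curv}
|f_j'|\le c\quad\Longrightarrow\quad f_j''\ge c.
\end{equation}

Fix $\omega\in\Omega$. Put $\phi=\ip{\omega}{F}$, $V=\ip{\omega}{W}$ and $k_\omega=\ip{\omega}{\bar y}+\chi_jV'$, where $V$ and its derivatives are evaluated at $(z_j-f_j)/\varepsilon$. By Lemma \ref{cycle}(b), $k_\omega$ has a positive lower bound independent of $\omega$ and $t$. Along a line,
\begin{align*}
\phi'/b&=k_\omega f_j'-\varepsilon\chi_j'V,\\
\phi''/b&=k_\omega f_j''-\varepsilon^{-1}\chi_jV''(f_j')^2+2\chi_j'V'f_j'-\varepsilon\chi_j''V.
\end{align*}
If $\phi'=0$, then $f_j'=O_j(\varepsilon)$, and so $\phi''/b=k_\omega f_j''+O_j(\varepsilon)$. In view of \eqref{curv}, we can choose $t$ so small that, for all $\omega$,
\begin{equation}\label{nomax}
\phi'=0\quad\Longrightarrow\quad\phi''>0\qquad\mbox{on the support of }\chi_j.
\end{equation}
We also require $b\varepsilon\sup\|W\|\,(1+\sup\|\nabla\chi_j\|)\le g$. This completes the construction.

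The map $F$ is $C^1$ on $\{f>0\}$ and vanishes on $\{f=0\}$. On $U_j$,
$$J_F=b\big((1-\chi_j)\bar y+\chi_jA'\big)\otimes\nabla f_j-b\varepsilon\,W\otimes\nabla\chi_j .$$
Here $\|A'\|=O(1)$ by normality, and $b\|\nabla f_j\|=O(b\alpha/D)=O(g)$. Thus $\|J_F\|=O(g)$ on $U_j$. Elsewhere on $\{f>0\}$ we have $\|J_F\|\le5\|\Gamma'(f)\|$. So $F$ and $J_F$ tend to zero uniformly as $f\to0$. Apply the mean value inequality between a point and a nearest point of $\{f=0\}$. It shows that $F$ has derivative zero on that set. Hence $F$ is $C^1$ everywhere.

Suppose that $\phi$ is not quasiconvex. Then its maximum on some segment exceeds its values at both ends. Let $x$ be the last maximizer on the segment. Since $\phi\ge0$ by \eqref{mono}, we have $f(x)>0$. By \eqref{nomax}, $x$ lies in the support of no $\chi_j$. Near $x$, therefore, $\phi$ is a function of $f$ with positive derivative. It follows that $f$ has zero derivative along the segment at $x$ and takes smaller values just after $x$. This contradicts Lemma \ref{max}(a).
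\end{proof}

\subsection{The method generates the sequence}

\begin{lem}\label{run}
The points \eqref{iterates} form an admissible sequence for $F$ on $C$. The directions of stage $r$ are $O(g)$--approximate.
\end{lem}
\begin{proof}
There are three kinds of step.

\smallskip
\noindent\emph{1. The step from $x=X_j(p)$, where $p=(1-t)^i$ and $0\le i<R$.} Near $I_j$ we have $F=\Gamma(z_j)-b\varepsilon A((z_j-f_j)/\varepsilon)$. By \eqref{online}, the argument of $A$ at $x$ is $i$. Hence
$$J_F(x)=y\otimes N_j,\qquad y:=\frac{2g}{p}\,y_i.$$
By \eqref{ys}, $\mu_0:=\psi(y)\asymp g6^{-r}=Z/g$ and $\varphi(y)\ge2g$. Thus $\mu:=pg$ belongs to $[\psi(y),\varphi(y)]$.

The $w$--part of $N_j$ has norm at most $2$, its $z$--part is $4$, and $Z=o(\mu)$. So the $(w,z)$--part of $x-\mu N_j$ lies in $\{\|w\|_\infty\le-z\}$, the polar of the cone $\{\|w\|_1\le z\}$. Therefore
\begin{equation}\label{proj}
v:=P_C(x-\mu N_j)-x=(-pw_j,-pz_j,0,\mu\zeta).
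\end{equation}
This direction is s--compatible and equals $P_j-x$.

Let $D_0\asymp Z$ be the scalar product of the $(w,z)$--parts of $N_j$ and $x$. The corresponding product is nonnegative at every point of $C$. Thus $\ip{N_j}{v'}\ge-D_0-\zeta v'_\lambda$ for all $v'\in C-x$, and \eqref{hrank} gives
$$\theta(x)\ge-\mu_0D_0-\tfrac12\mu_0^2\zeta^2,\qquad h_x(v)\le-\mu_0D_0+O(Z^2).$$
Since $\mu_0D_0\asymp Z^2/g$, we have $h_x(v)<0$, and $v$ is $O(g)$--approximate. For large $r_0$ it is $\sigma$--approximate.

We turn to the line search. Note that $-\delta J_F(x)v=b\alpha y_i$. The step $t$ is accepted, because
$$F(x)-F(x+tv)=b\varepsilon y_i\succeq tb\alpha y_i.$$
Now let $\tau t\le t'\le1$, and put $p'=p(1-t')$ and $x'=x+t'v=X_j(p')$. To reject $t'$, it suffices to show that
\begin{equation}\label{reject}
\ip{\omega_i}{F(x)-F(x')}<t'b\alpha.
\end{equation}

Suppose first that $p'\ge1-3\gamma$, so that $t'\le3\gamma$. Put $\xi=\log(1-t')/\log(1-t)$, which is at least $t'/t\ge\tau$. Then $F(x')\succeq\Gamma(z_j)-b\varepsilon A(i+\xi)$. For $p'\ge\hat p$ this is an equality. For $p'<\hat p$ it follows from Lemma \ref{max}(b) and \eqref{mono}, applied at the level $z_j+\alpha\log p'\in[z_j-3\Delta/4,z_j-R\varepsilon]$. By Lemma \ref{cycle}(c), the left-hand side of \eqref{reject} is at most
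$$(1-\nu)b\varepsilon\xi=-(1-\nu)b\alpha\log(1-t')\le\frac{1-\nu}{1-3\gamma}\,t'b\alpha<t'b\alpha .$$

For the other case we use the following observation:
\begin{equation}\label{beyond}
F(p'w_j,p'z_j,u_j,\lambda)\succeq\Gamma(\tilde s_j)\quad\mbox{for }0\le p'\le\tilde p:=\hat p(1-\gamma)\mbox{ and all }\lambda.
\end{equation}
Indeed, $\rho\tilde c_j$ at such a point equals $\tilde p-p'$ times
$$\ip{w_{j+1}-\tilde pw_j}{w_j}+(z_{j+1}-\tilde pz_j)z_j\ge-2\rho^2+(\gamma z_j-\Delta)z_j .$$
The last expression is positive, since $\rho^2=25^r\gamma^2Z^2=o(\gamma Z^2)$. So $f\ge\tilde s_j$ there by Lemma \ref{max}(b), and \eqref{mono} gives \eqref{beyond}.

If $p'<1-3\gamma$, then $t'>\gamma$ and \eqref{beyond} applies. As $F(x)\preceq\Gamma(z_j)$, the left-hand side of \eqref{reject} is at most $b\varphi(\bar y)\Delta<b\Delta/5=\gamma b\alpha$. So \eqref{reject} holds in both cases, and the Armijo rule selects $t$.

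\smallskip
\noindent\emph{2. The step from $\hat X_j$.} Since $A'(R)=\bar y$, we have $J_F(\hat X_j)=(2\delta g/\hat p)\,\bar y\otimes N_j$. As $Z=o(\hat\mu)$, formula \eqref{proj} holds with $\hat p$ and $\hat\mu$. By Proposition \ref{rank1}, $\hat v$ is the exact direction. By \eqref{level} and \eqref{local},
$$F(\tilde X_j)=\Gamma(\tilde s_j)=F(\hat X_j)+\delta\gamma J_F(\hat X_j)\hat v .$$
So the step $\gamma$ is accepted with equality. By \eqref{beyond}, larger steps give no further decrease, and they are rejected.

\smallskip
\noindent\emph{3. The step from $\tilde X_j$.} Put $v=X_{j+1}-\tilde X_j$. By \eqref{local} and the choice of $\tilde\pi_j'(0)$,
$$J_F(\tilde X_j)=\frac{\bar y}{\psi(\bar y)}\otimes(-v).$$
Since $X_{j+1}\in C$, the exact direction is $v$. We have $\|v\|^2\le9\rho^2=9\cdot900^r\Delta^2=o(g\Delta)$ and $b\psi(\bar y)\asymp g$. Hence
$$F(\tilde X_j)-F(X_{j+1})=\Gamma(\tilde s_j)-\Gamma(z_{j+1})\succeq\frac{\Delta}{4}\,b\bar y\succeq\delta\|v\|^2\frac{\bar y}{\psi(\bar y)}.$$
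The unit step is accepted.

\smallskip
The exact directions above are nonzero, so the method never stops. Assumption 2 has been verified. Finally, $f$ tends to zero along the sequence, so $F=0$ on the segment \eqref{segment}. Since $F\succeq0$ everywhere, this segment is contained in $T$, and Assumption 1 holds.
\end{proof}

\begin{thm}\label{main}
Let $K$ be a closed, convex and normal cone with nonempty interior in a real Banach space. Fix $\Omega$ as in Section \ref{sec:def}, and fix $\beta>0$, $\tau>1$ and $\delta,\sigma\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[i)] $K$ has a bounded base.
\item[ii)] For every $n$ and every problem \eqref{prob} with $F$ of class $C^1$ and $K$--quasiconvex, every infinite admissible sequence converges to a stationary point.
\end{itemize}
If i) fails, there is a $C^1$ map $F:\RR^7\to Y$, with $\ip{\omega}{F}$ quasiconvex for all $\omega\in K^\star$, and an admissible sequence in the polytope \eqref{polytope} whose accumulation points fill a segment of length one. Its directions are $\sigma_k$--approximate, with $\sigma_k\le\sigma$ and $\sigma_k\to0$.
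\end{thm}
\begin{proof}
By Lemma \ref{base}, i) means that $\kappa<\infty$, and then Theorem \ref{positive} gives ii). If $\kappa=\infty$, Lemmas \ref{objective} and \ref{run}, together with \eqref{segment}, give the last assertion. So ii) fails.
\end{proof}

\begin{exam}\rm
Let $Y$ be the space of continuous functions on an infinite compact Hausdorff space, ordered pointwise, and let $\Omega$ be the set of Radon probability measures. There are arbitrarily many nonnegative functions with disjoint supports and maximum $1$, so $\kappa=\infty$. Taking for the compact space a convergent sequence and its limit, we obtain a counterexample with countably many quasiconvex objectives whose gradients are equicontinuous. Mutually orthogonal projections show in the same way that convergence fails for the cone of positive operators on an infinite-dimensional Hilbert space.

Infinite dimension alone is not the obstruction. For any Banach space $X$, the cone $\{(a,x)\in\RR\times X:\|x\|\le a\}$ has a bounded base, and so statement ii) holds for it.
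\end{exam}

\section{Final Remarks}\label{sec:fin}
Among closed, convex and normal cones with nonempty interior, the theorem of \cite{BBBC} with positive tolerance extends precisely to those with a bounded base. The basis expansion in its proof is a way of bounding $\kappa$, and Theorem \ref{sharp} shows that $\kappa$ is the true constant. By Theorem \ref{positive}, the obstruction disappears when the directions are exact or the constraint is absent.

Our counterexample uses step sizes that are not bounded away from zero. We claim neither $K$--convexity nor a Lipschitz derivative for it. We have not determined whether one of these stronger hypotheses restores convergence for all cones. Also open are the least number of variables in which failure occurs, which is at most seven, and a characterization for cones that are not normal.

\end{document}
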